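\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Periodic Hard Functions for Zeroth-Order Optimization:\\
A Short Proof of the Price of Determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an $L$-smooth function on $\R^d$ has initial gap $\Delta$ and, below its
initial value, a Hessian dominated by one matrix of trace at most $LE$. How many
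exact function values does an $\eps$-stationary point cost? For
$T=L\Delta/\eps^2$ and $ET\le d$, Peng, Tang and Jia showed that the randomized
cost is $\Theta(ET)$, and that the deterministic cost is
$d\min\{T,\sqrt{ET}\}$ up to a factor $O(\sqrt{\log(e+T)})$. We give a short,
self-contained proof that also removes the logarithm: the deterministic cost is
$\Theta(d\min\{T,\sqrt{ET}\})$ whenever $T\le d$. Our hard function is periodic
and has low rank. It needs no radial compression or perspective weight, and its
hidden directions are chosen by averaging over an interval, with no discrepancy
or concentration estimate.
\end{abstract}

\section{Introduction}

A zeroth-order method sees its objective only through function values. For an
$L$-smooth $f:\R^d\to\R$ with $f(0)-\inf f\le\Delta$, finite differences reach a
point with $\norm{\nabla f}\le\eps$ in $O(dT)$ calls, where $T=L\Delta/\eps^2$.
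Random search directions do much better when the curvature has small trace,
which has been offered as the reason that language models can be tuned by
forward passes alone \citep{malladi}. \citet{ptj} proved that deterministic
methods obtain only part of this saving. For a trace budget $LE$ with $ET\le d$,
their main result (Theorems~3.1 and~3.2 there) is
\begin{equation}
\begin{gathered}
 c\,ET\le N_{\rm rand}\le C\,ET,\\
 c\,d\min\Bigl\{T,\sqrt{ET/\log(e+T)}\Bigr\}\le N_{\rm det}
 \le C\,d\min\bigl\{T,\sqrt{ET}\bigr\},
\end{gathered}
\label{eq:ptj}
\end{equation}
with absolute constants $c,C>0$.

Most of the work in \eqref{eq:ptj} goes into the deterministic lower bound. The
adversary there keeps every past query nearly orthogonal to every later hidden
direction. This calls for a discrepancy estimate, which loses the logarithm.
Since queries may be arbitrarily long, it also calls for compressing $\R^d$ into
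a ball, after which the gradient and the Hessian must be estimated again on the
whole space.

Is near-orthogonality needed at all? We construct a function that stays hidden
as long as each past query is well placed for \emph{most} of the later
directions. Both steps then disappear (Table~\ref{tab:compare}), and we obtain
\[
 \boxed{\,N_{\rm det}=\Theta\bigl(d\min\{T,\sqrt{ET}\}\bigr)
 \qquad(1\le E\le d,\ 1\le T\le d).\,}
\]

\begin{table}[t]
\caption{Ingredients of the two proofs of the deterministic bounds.}
\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.2\textwidth}YY}
\toprule
Step & \citet{ptj} & This paper\\
\midrule
Choosing a direction & partial coloring, or the Gaussian rectangle inequality &
averaging its length over $[1,2]$\\
Distant queries & radial compression with a radial potential or a perspective
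weight & a sine in each hidden coordinate\\
Hard functions & three families (sublevel, global, unrestricted) & one family\\
Upper bound & subspace search with a doubling line search and restarts &
subspace search with two fixed step lengths\\
Remaining gap & $\sqrt{\log(e+T)}$, for $ET\le d$ & a constant, for $T\le d$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A shorter and sharp deterministic lower bound.} One $C^\infty$
periodic family serves all the function classes and both oracles. Beyond
calculus and linear algebra, the proof uses only the basic properties of
projection onto a convex set
(Appendices~\ref{app:stage}--\ref{app:scaling}).
\item \textbf{A simpler deterministic algorithm.} A long step that fails
certifies a direction of large curvature, and the trace limits the number of
such directions (Appendix~\ref{app:subspace}).
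\end{itemize}
The randomized bounds and the bound $N_{\rm det}\ge d$ already have short
arguments in \citet{ptj}. We include them, without claiming novelty, so that
all of \eqref{eq:ptj} is proved here.

\section{Setting}

\paragraph{Function classes.}
Let $d\ge1$, $1\le E\le d$, and $T=L\Delta/\eps^2\ge1$. A differentiable
$f:\R^d\to\R$ belongs to $\cB$ if $\nabla f$ is $L$-Lipschitz,
$f(0)-\inf f\le\Delta$, and there is a matrix $H$ with
\[
 0\preceq H\preceq LI,\qquad \tr H\le LE,\qquad
 \nabla^2f\preceq H\ \text{ almost everywhere on }\{f<f(0)\}.
\]
This is the main class of \citet{ptj}. Its subclass $\cS$ consists of the
$C^\infty$ functions with a Lipschitz Hessian for which such an $H$ satisfies
$-H\preceq\nabla^2f\preceq H$ on all of $\R^d$. These functions lie in the
global fixed-matrix class of that paper, and their Hessians have nuclear norm
at most $LE$. We prove upper bounds on $\cB$ and lower bounds on $\cS$.

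\paragraph{Oracles and costs.}
A value call returns $f(x)$ and costs one. A call $(x,V)$ to the stronger linear
oracle returns $(f(x),V^\top\nabla f(x))$ and costs $1+\operatorname{rank}V$.
The algorithm is given $d,L,\Delta,\eps,E$ but not $H$, and it computes exactly
and for free. It succeeds if its output $\widehat x$, which need not have been
queried, satisfies $\norm{\nabla f(\widehat x)}\le\eps$. We write $N_{\rm det}$
for the least worst-case cost of a deterministic algorithm that always succeeds.
We write $N_{\rm rand}$ for the least cost cap of a measurable randomized
algorithm that succeeds with probability at least $2/3$ on each function. Our
upper bounds use value calls, and our lower bounds allow the linear oracle.

\section{Main Results}

The following statements hold for both oracles and for every class between
$\cS$ and $\cB$.

\paragraph{1. Randomized complexity.}
\begin{theorem}[Randomized cost; \citealp{ptj}]\label{thm:rand}
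We have $\min\{d,ET\}/12\le N_{\rm rand}\le23\,ET$. The worst-case expected cost
of a successful randomized algorithm is at least $\min\{d,ET\}/144$.
\end{theorem}

\paragraph{2. The price of determinism.}
\begin{theorem}[Deterministic cost]\label{thm:det}
There is an absolute constant $c>0$ such that
\[
 \max\Bigl\{d,\ c\,d\min\bigl\{T,\sqrt{ET},d\bigr\}\Bigr\}
 \le N_{\rm det}\le
 \min\Bigl\{10\,dT,\ 41\sqrt{dET(d+T)}\Bigr\}.
\]
\end{theorem}

If $T\le d$, the term $d$ in the inner minimum is redundant and $d+T\le2d$, so
both sides have order $d\min\{T,\sqrt{ET}\}$. As $ET\le d$ implies $T\le d$, the
two theorems give \eqref{eq:ptj} without its logarithm. Dividing the two costs
gives the following.

\begin{corollary}[Cost ratio]
If $ET\le d$, then $N_{\rm det}/N_{\rm rand}=\Theta\bigl(d/(E+\sqrt{ET})\bigr)$.
In the window $T\le E\le d/T$, we have $N_{\rm det}=\Theta(dT)$ and the ratio is
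$\Theta(d/E)$.
\end{corollary}

\paragraph{3. Without a trace budget.}
For $E=d$ one may take $H=LI$, so the matrix condition is vacuous.

\begin{corollary}[Unrestricted smooth class]\label{cor:unrestricted}
On the class of all $L$-smooth functions with initial gap at most $\Delta$,
$N_{\rm det}=\Theta(dT)$ for $1\le T\le d$.
\end{corollary}

\section{Proof Mechanisms}

\subsection{Hiding a tail that is quiet on average}
The hard function depends on $m$ coordinates $y_j=\ip{a_j}x$. The adversary
answers a stage of $\Omega(d)$ queries and then chooses $a_j$ orthogonal to
them. The difficulty is that the later vectors must not change these replies,
although the past queries soon outnumber the dimensions.

Call a coordinate \emph{loud} if it is near a peak of $|\sin|$. We turn the
coordinates into increments $q_1,\ldots,q_m$, where $q_k$ is negative unless
$y_k$ or $y_{k-1}$ is loud, and take a smoothed version of
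$\max_l(q_1+\dots+q_l)$. This maximum ignores any tail whose partial sums are
nonpositive. A query from stage $j$ therefore keeps its reply if at most a
twelfth of each initial segment of $y_{j+1},y_{j+2},\ldots$ is loud. Subtracting
the same expression at $-y$ makes the gradient large whenever $y_m=0$
(Lemma~\ref{lem:chain}).

\subsection{Keeping the past queries quiet}
For every real $t$, the number $\lambda t$ is loud for at most one percent of
the factors $\lambda\in[1,2]$. So the norm of a query is irrelevant, and the
adversary can keep most past queries quiet by choosing only the \emph{length} of
$a_j$. Exponential weights show that only $O(1)$ stages' worth of queries are
close to their allowance at any time. These are few enough that $a_j$ can be
exactly orthogonal to them (Lemma~\ref{lem:stage}).

\subsection{Where the square root comes from}
With $m$ stages, the rescaled function has curvature $O(Lm/T)$ in $m$ directions
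and none elsewhere. It fits the class when $m\lesssim T$ and $m^2\lesssim ET$.
For the upper bound, we try steps whose length suits curvature $LE/r$. Only
$O(ET/r)$ of them can succeed, and at most $r$ orthogonal ones can fail. The two
counts balance at $r=\sqrt{ET}$.

\section{Related Work}

\paragraph{Lower bounds for stationarity and for exact values.}
Resisting oracles go back to \citet{ny}. From the chain of \citet{carmon} we
take the gate between consecutive coordinates and the use of a reflected term
to give a partial derivative a fixed sign. Radial compression also comes from
that paper. \citet{ptj} combine it with partial coloring \citep{spencer} or the
inequality of \citet{sidak}. Fixing each direction only after a block of
$\Omega(d)$ queries is the scheme of \citet{ptj} and, for convex functions on a
ball, of \citet{wu}. The latter also hide a tail of small coordinates in a
Moreau-smoothed maximum by locating the dual optimizer; see \citet{gn} for an
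earlier use of such smoothing. Lemma~\ref{lem:M} is an analogue for partial
sums, and it tolerates tails with some large coordinates. Our weights are an
instance of the potential method of \citet{es}. Without a trace budget,
\citet{xy} prove an $\Omega(dT)$ bound for value calls, even against randomized
methods, when $d\gtrsim T\log T$.

\paragraph{Upper bounds.}
Descending within a growing subspace is due to \citet{cosson}, and \citet{ptj}
adapted it to a trace budget. Our change is to enlarge the subspace only after a
failed step. The randomized algorithm is the three-point method of
\citet{bergou}.

\section{Discussion and Open Problems}

\paragraph{Conclusion.}
Theorem~\ref{thm:det} closes the logarithmic gap left open by \citet{ptj}, and
it determines the order of the deterministic cost for $ET>d$ as long as
$T\le d$.

\paragraph{Limitations and open problems.}
Like \eqref{eq:ptj}, our deterministic lower bound has an unspecified absolute
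constant. We have not optimized it, and it is far smaller than the values
$1/672$ and $1/500$ that \citet[Theorems~A.1 and~3.4]{ptj} compute for their
bounds with logarithms. The other constants of their Theorem~A.1 are matched or
improved here. Our periodic functions are not coercive, and we do not revisit
their additional results on two-point methods and pointwise trace bounds.
Theorems~\ref{thm:rand} and~\ref{thm:det} leave gaps when $ET\gg d$ and
$T\gg d$, respectively.

\appendix

\section{Upper Bounds}

\subsection{The upper model}
The following is a form of the first-exit lemma of \citet{ptj}.

\begin{lemma}[Upper model for descent steps]\label{lem:model}
If $f\in\cB$ and $f(x)\le f(0)$, then for every $v$,
\[
 \min\{f(x),f(x+v)\}\le f(x)+\ip{\nabla f(x)}v+\tfrac12v^\top Hv.
\]
\end{lemma}
\begin{proof}
The function $\phi(z)=\frac12z^\top Hz-f(z)$ has a Lipschitz gradient, and its
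Hessian is positive semidefinite almost everywhere on the open set
$U=\{f<f(0)\}$. Mollifying $\phi$ averages this Hessian. Letting the radius of
the mollifier tend to zero shows that $\phi$ is convex on every segment in $U$.

Put $p(t)=f(x)+t\ip{\nabla f(x)}v+\frac12t^2v^\top Hv$. We may assume
$p(1)<p(0)$. As $p$ is convex, $p'(0)<0$ and $p(t)<f(0)$ for $0<t\le1$. In
particular $x+tv\in U$ for small $t>0$. Let $s\in(0,1]$ be maximal such that
$x+tv\in U$ for all $0<t<s$. By continuity $\phi$ is convex on $[x,x+sv]$, and
its tangent inequality at $x$ gives $f(x+sv)\le p(s)<f(0)$. Since $U$ is open,
$s=1$.
\end{proof}

\subsection{Subspace search with two step lengths}\label{app:subspace}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:det}]
We always store the value at the current point $x$. For a subspace $S$ with
orthogonal projection $P_S$, forward differences of radius $\eps/(15L\sqrt d)$
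along an orthonormal basis use $\dim S$ calls. By $L$-smoothness they give a
vector $D_S\in S$ with $\norm{D_S-P_S\nabla f(x)}\le\eps/30$.

Put $r=\sqrt{dET/(d+T)}$ and $\theta=LE/r$. Start from $x=0$ and $S=\{0\}$, and
repeat the following round.
\begin{enumerate}
\item If $\norm{D_S}>2\eps/3$, put $u=D_S/\norm{D_S}$, move to
$x-\frac\eps{2L}u$, and end the round.
\item If $\norm{D_{S^\perp}}\le2\eps/3$, return $x$.
\item Put $u=D_{S^\perp}/\norm{D_{S^\perp}}$ and $x'=x-\frac\eps{2\theta}u$. If
$f(x')\le f(x)-\eps^2/(8\theta)$, move to $x'$. Otherwise replace $S$ by
$S+\R u$.
\end{enumerate}
A returned point has $\norm{\nabla f}\le\sqrt2\,(\frac23+\frac1{30})\eps<\eps$.
Each $u$ above satisfies $\ip{\nabla f(x)}u>\eps/2$. Hence a move in step~1
lowers $f$ by at least $\eps^2/(8L)$, and there are at most $8T$ such moves.
There are at most $8\theta\Delta/\eps^2=8ET/r$ moves in step~3. By
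Lemma~\ref{lem:model}, the test in step~3 can fail only if $u^\top Hu>\theta$.
The vectors added to $S$ are orthonormal, so there are at most
$\tr H/\theta\le r$ of them.

A round that ends in step~1 costs at most $r+1$, and any other round costs at
most $d+1$. Let $Z=\sqrt{dET(d+T)}=r(d+T)=dET/r$. Since $Z\ge1$ and $r\ge1/2$,
the total cost is at most
\[
 1+8T(r+1)+(d+1)\Bigl(\frac{8ET}r+r+1\Bigr)\le1+24Tr+16Z+6dr\le41Z.
\]

For the other bound, take $S=\R^d$, run only step~1 with threshold $29\eps/30$,
and return $x$ when its test fails. Each move now lowers $f$ by at least
$(\frac7{15}-\frac18)\eps^2/L>\eps^2/(4L)$, so the cost is at most
$(d+1)(4T+1)\le10\,dT$.
\end{proof}

\subsection{The three-point method}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rand}]
Let $s=4\eps/(5LE)$, $n=\lceil10ET\rceil$, and $x_0=0$. For $0\le t<n$, draw a
fresh $a\sim N(0,I_d)$ and let $x_{t+1}$ be the best of $x_t$ and $x_t\pm sa$.
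The value never increases, and by Lemma~\ref{lem:model} it drops by at least
$s|\ip{\nabla f(x_t)}a|-\frac12s^2a^\top Ha$. When $\norm{\nabla f(x_t)}>\eps$,
the conditional expected drop is therefore at least
\[
 s\eps\sqrt{2/\pi}-\tfrac12s^2LE\ge0.31\,\eps^2/(LE).
\]
The expected number of such $t$ is at most $ET/0.31<n/3$. A uniformly chosen
point among $x_0,\ldots,x_{n-1}$ thus succeeds with probability at least $2/3$,
at cost $1+2n\le23ET$.
\end{proof}

\section{Direction Selection and the Stage Argument}\label{app:stage}

Fix $\eta=1/400$. A real number $t$ is \emph{loud} if $|\sin t|>\cos\eta$, that
is, if its distance from $\pi/2+\pi\mathbb Z$ is less than $\eta$.

\begin{lemma}[A random length is rarely loud]\label{lem:length}
If $t\in\R$ and $\lambda$ is uniform on $[1,2]$, then $\lambda t$ is loud with
probability at most $1/100$.
\end{lemma}
\begin{proof}
If $|t|<1/2$, then $|\lambda t|<1$ and $\lambda t$ is not loud. Otherwise
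$\lambda t$ is uniform on an interval of length $|t|$. This is covered by
$\lceil|t|/\pi\rceil\le2|t|$ intervals of length $\pi$, in each of which the
loud numbers have measure $2\eta$. The probability is at most $4\eta$.
\end{proof}

A vector $y\in\R^m$ is \emph{quiet after $j$} if $y_j=0$ and, for every
$j<l\le m$, at most $(l-j)/12$ of the numbers $y_{j+1},\ldots,y_l$ are loud. A
function $g\in C^1(\R^m)$ \emph{ignores quiet tails} if, for all such $j$ and
$y$ and with $\bar y=(y_1,\ldots,y_{j-1},0,\ldots,0)$,
\begin{equation}
 g(y)=g(\bar y),\qquad \nabla g(y)=\nabla g(\bar y),\qquad
 \partial_kg(y)=0\quad(k>j).
 \label{eq:hide}
\end{equation}
A \emph{probe} of $F:\R^d\to\R$ is a pair of vectors $(x,v)$, and its reply is
$(F(x),\ip v{\nabla F(x)})$.

\begin{lemma}[Stage argument]\label{lem:stage}
Let $h=\lfloor d/53\rfloor$ and $1\le m\le h$, and let $g$ ignore quiet tails.
For every deterministic strategy that makes exactly $mh$ probes, there are
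pairwise orthogonal $a_1,\ldots,a_m\in\R^d$ with lengths in $[1,2]$ such that,
in the run on
\[
 F(x)=g(\ip{a_1}x,\ldots,\ip{a_m}x),
\]
the last probe $(x,v)$ has $\ip{a_m}x=0$.
\end{lemma}
\begin{proof}
Split the probes into $m$ stages of length $h$. In stage $j$, reply according to
\[
 F_j(x)=g(\ip{a_1}x,\ldots,\ip{a_{j-1}}x,0,\ldots,0).
\]
Every probe of a completed stage carries a positive weight. We maintain that
\begin{equation}
 \text{each weight is at most $1$, and the weights sum to at most $25h$.}
 \label{eq:invariant}
\end{equation}

After the last reply of stage $j$, call a probe of an earlier stage \emph{heavy}
if its weight exceeds $1/2$. There are at most $50h$ heavy probes. Choose a unit
vector $u$ orthogonal to $a_1,\ldots,a_{j-1}$, to both vectors of every probe of
stage $j$, and to the point $x$ of every heavy probe. This is possible because
$(m-1)+2h+50h<d$. By Lemma~\ref{lem:length} and averaging, there is
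$\lambda\in[1,2]$ such that the earlier probes with $\lambda\ip ux$ loud carry at
most $1/100$ of the total weight. Set $a_j=\lambda u$.

Now double the weights of those probes, multiply all earlier weights by
$2^{-1/12}$, and give weight $1$ to each probe of stage $j$. A heavy probe has
$\ip{a_j}x=0$ and is not doubled, so all weights remain at most $1$. Since
$2^{-1/12}<0.95$, their sum is at most $0.95\cdot1.01\cdot25h+h<25h$. Thus
\eqref{eq:invariant} is preserved.

When all vectors are chosen, consider a probe $(x,v)$ of stage $j$ and put
$y_k=\ip{a_k}x$. Then $y_j=0$. The weight of the probe after stage $l>j$ is
$2^{n-(l-j)/12}$, where $n$ counts the loud numbers among $y_{j+1},\ldots,y_l$.
By \eqref{eq:invariant}, $y$ is quiet after $j$. So \eqref{eq:hide} shows that
$F(x)=F_j(x)$ and that $\nabla F(x)-\nabla F_j(x)$ is a multiple of $a_j$, which
is orthogonal to $v$. Every reply was therefore correct for $F$, and the
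simulated run is the run on $F$. The last probe lies in stage $m$, so it has
$y_m=0$.
\end{proof}

\section{The Periodic Chain}\label{app:chain}

\subsection{A smooth maximum of partial sums}
\begin{lemma}[Smoothed maximum]\label{lem:M}
There is $M\in C^\infty(\R^m)$ with $\norm{\nabla^2M}_{\rm op}\le1$ and all
first partial derivatives in $[0,1]$ such that, for $1\le j\le m$:
\begin{enumerate}
\item[(i)] if $q_1,\ldots,q_j\ge2$, then $\partial_jM(q)=1$;
\item[(ii)] on the set
$K_j=\{q:\sum_{k=j+1}^l(q_k+1)\le0\text{ for all }j<l\le m\}$, we have
$\partial_kM=0$ for $k>j$, and $M$ and $\nabla M$ depend only on
$q_1,\ldots,q_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal C=\{\alpha\in\R^m:1\ge\alpha_1\ge\dots\ge\alpha_m\ge0\}$ and
\[
 M_0(q)=\max_{\alpha\in\mathcal C}\bigl(\ip\alpha q-\tfrac12\norm\alpha^2\bigr)
 =\tfrac12\norm q^2-\tfrac12\operatorname{dist}(q,\mathcal C)^2.
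\]
The unique maximizer is the projection $\Pi(q)$ of $q$ onto $\mathcal C$. As for
any closed convex set, $\Pi$ is $1$-Lipschitz and $\nabla M_0=\Pi$
\citep{moreau}.

If $q_1,\ldots,q_j\ge1$, raising $\alpha_1,\ldots,\alpha_j$ to $1$ keeps
$\alpha$ in $\mathcal C$ and does not decrease the objective. By uniqueness,
$\Pi_j(q)=1$. If all the sums $\sigma_l=q_{j+1}+\dots+q_l$ are nonpositive,
then, with $\alpha_{m+1}=0$,
\[
 \sum_{k>j}\alpha_kq_k=\sum_{l>j}(\alpha_l-\alpha_{l+1})\sigma_l\le0.
\]
Setting $\alpha_{j+1},\ldots,\alpha_m$ to zero then does not decrease the
objective, so $\Pi_k(q)=0$ for $k>j$.

Let $M$ be the convolution of $M_0$ with a smooth probability density supported
in $[-1,1]^m$. Then $\nabla M(q)$ is an average of $\Pi$ over $q+[-1,1]^m$. This
gives the derivative bounds, (i), and the vanishing in (ii). Finally, $K_j$ is
the product of $\R^j$ and a convex set, so $M$ is constant along the second
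factor. Differentiating in the first $j$ variables shows the same for
$\nabla M$.
\end{proof}

\subsection{The hard function}
Fix a smooth nondecreasing $\psi:\R\to[0,1]$ that equals $0$ on
$(-\infty,\cos\eta]$ and $1$ on $[\cos(\eta/2),\infty)$. Note that
$\psi(|t|)=\psi(t)+\psi(-t)$ is smooth. For $z\in\R^m$ and $1\le j\le m$, put
\[
 q_j(z)=z_j+6\psi(z_j)+6\psi(|z_{j-1}|)-3,
\]
where $\psi(|z_0|)$ is read as $1$. With the sine taken coordinatewise, define
\[
 G(z)=M(q(z))-M(q(-z)),\qquad g(y)=G(\sin y).
\]

\begin{lemma}[The periodic chain]\label{lem:chain}
The function $g$ is $C^\infty$ and $2\pi$-periodic in each variable. There are
absolute constants $\Lambda,b>0$ such that:
\begin{enumerate}
\item[(a)] $g(0)=0$, $|g|\le8m$, and $\norm{\nabla^2g}_{\rm op}\le\Lambda$;
\item[(b)] if $y_m=0$, then $\norm{\nabla g(y)}>b$;
\item[(c)] $g$ ignores quiet tails.
\end{enumerate}
\end{lemma}
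\begin{proof}
Write $z=\sin y$, and let $Q(y)$ stand for either $q(\sin y)$ or $q(-\sin y)$.

(a) The function $g$ is odd. Since $|q_j(z)-q_j(-z)|\le8$ and
$|\partial_jM|\le1$, we have $|g|\le8m$. Each $Q_j$ is a function of $y_j$ plus
a function of $y_{j-1}$, and their first two derivatives are bounded by an
absolute constant $B$. By the chain rule,
\[
 |v^\top\nabla^2(M\circ Q)v|\le\norm{DQ\,v}^2+\sum_j|v^\top\nabla^2Q_j\,v|
 \le(4B^2+2B)\norm v^2.
\]
Take $\Lambda=8B^2+4B$.

(b) Since $z_m=0$, there is a first index $j$ with $|z_j|<\cos(\eta/2)$. For
$i\le j$ we have $\psi(|z_{i-1}|)=1$, so $q_i(\pm z)\ge-1+6-3=2$. By
Lemma~\ref{lem:M}(i), $\partial_jM=1$ at both $q(z)$ and $q(-z)$. Let
$\delta=\partial_{j+1}M(q(z))-\partial_{j+1}M(q(-z))\in[-1,1]$, with $\delta=0$
if $j=m$. The variable $z_j$ occurs only in $q_j$ and $q_{j+1}$, so
\[
 \partial_jG(z)=2+6(1+\delta)\psi'(z_j)+6(1-\delta)\psi'(-z_j)\ge2.
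\]
Hence $|\partial_jg(y)|\ge2|\cos y_j|>b:=2\sin(\eta/2)$.

(c) Let $y$ be quiet after $j$. Put $\chi_k=1$ if $y_k$ is loud and $\chi_k=0$
otherwise. For $k>j$ we have $Q_k(y)+1\le-1+6\chi_k+6\chi_{k-1}$. As $\chi_j=0$,
\[
 \sum_{k=j+1}^l\bigl(Q_k(y)+1\bigr)\le-(l-j)+12\sum_{k=j+1}^l\chi_k\le0
 \qquad(j<l\le m).
\]
Thus $Q(y)\in K_j$. The vector $\bar y$ is also quiet after $j$, so
$Q(\bar y)\in K_j$. The functions $Q_1,\ldots,Q_j$ involve only the first $j$
coordinates, where $y$ and $\bar y$ agree. By Lemma~\ref{lem:M}(ii), $M\circ Q$
has the same value at $y$ and $\bar y$. It also has the same gradient
$\sum_{i\le j}\partial_iM(Q)\nabla Q_i$ at both points, and this is supported on
the first $j$ coordinates. Subtracting the two choices of $Q$ gives
\eqref{eq:hide}.
\end{proof}

\section{Scaling and the Deterministic Lower Bound}\label{app:scaling}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:det}]
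An algorithm that respects a budget on $\cS$ may be assumed to respect it on
every transcript: let it output $0$ in place of any call that would exceed the
budget.

\emph{The bound $N_{\rm det}\ge d$.} Answer every call of an algorithm of cost
less than $d$ by $(\Delta,0)$. Some unit $u$ is orthogonal to all its query
points and to the columns of all its matrices. Choose the sign of $u$ so that
$\ip u{\widehat x}\le0$. The function
$\frac L2(\ip ux-\sqrt{2\Delta/L})^2$ lies in $\cS$ and gives these replies, and
its gradient at $\widehat x$ has norm at least $\sqrt{2T}\,\eps>\eps$.

\emph{The main bound.} Put
\[
 \kappa=\min\{T,\sqrt{ET},d\},\qquad C_0=\max\{53,\,32\Lambda/b^2\},\qquad
 m=\lfloor\kappa/C_0\rfloor.
\]
If $m=0$, then $N_{\rm det}\ge d>d\kappa/C_0$. Otherwise
$1\le m\le h=\lfloor d/53\rfloor$. Take $g$ from Lemma~\ref{lem:chain}. For any
$F$ of the form in Lemma~\ref{lem:stage}, let $P$ be the orthogonal projection
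onto the span of $a_1,\ldots,a_m$. Then
$-4\Lambda P\preceq\nabla^2F\preceq4\Lambda P$. Set
\[
 f(x)=\frac\Delta{8m}F(sx),\qquad s=\frac{8m\eps}{b\Delta},\qquad
 H=\frac{C_0m}T\,LP.
\]
Then $f(0)-\inf f\le\Delta$ and $\nabla f(x)=(\eps/b)\nabla F(sx)$. The Hessian
is multiplied by $8mL/(b^2T)$, so $-H\preceq\nabla^2f\preceq H$. By the choice
of $m$, $H\preceq LI$ and $\tr H=C_0m^2L/T\le LE$. The Hessian is Lipschitz
because $g$ is smooth and periodic. Hence $f\in\cS$.

Consider an algorithm of cost less than $mh$. Each of its calls $(x,V)$ to $f$
can be answered with $\max\{1,\operatorname{rank}V\}$ probes of $F$ at $sx$, so
fewer than $mh$ probes are used. After it stops, repeat the probe
$(s\widehat x,0)$ until there are exactly $mh$. Lemma~\ref{lem:stage} gives an
$F$ for which $y=(\ip{a_k}{s\widehat x})_k$ has $y_m=0$. The $a_k$ are
orthogonal and have length at least one, so Lemma~\ref{lem:chain}(b) gives
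\[
 \norm{\nabla f(\widehat x)}\ge(\eps/b)\norm{\nabla g(y)}>\eps.
\]
Therefore $N_{\rm det}\ge mh\ge d\kappa/(212\,C_0)$.
\end{proof}

\section{The Randomized Lower Bound}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rand}]
Let $n=\lfloor\min\{d,ET\}\rfloor$, and let $P$ be the orthogonal projection
onto the first $n$ coordinates. Draw $u$ uniformly from the unit sphere of its
range, and put
\[
 f_u(x)=\frac L{2T}\norm{Px-Ru}^2,\qquad R=\sqrt{2\Delta T/L}.
\]
Then $f_u\in\cS$ with $H=(L/T)P$, and success means
$\norm{P\widehat x/R-u}\le1/\sqrt2$. The reply to $(x,V)$ is determined by
$\ip ux$ and $V^\top u$, hence by at most $1+\operatorname{rank}V$ linear
measurements of $u$.

Fix the seed and an integer $0\le k<n$, and stop the algorithm before its cost
exceeds $k$. After orthonormalizing and padding, its output is a function of $k$
measurements along adaptively chosen orthonormal vectors in the range of $P$.
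Let $u'$ be the component of $u$ orthogonal to them. For a uniform point on a
centered sphere in $\R^i$, one coordinate carries on average a fraction $1/i$ of
the squared radius, and given that coordinate, the rest is uniform on a sphere.
By induction, $u'$ is uniform on a centered sphere given the measurements, and
\[
 \mathbb E\norm{u'}^2=\prod_{i=n-k+1}^n\Bigl(1-\frac1i\Bigr)=1-\frac kn.
\]
Markov's inequality for $1-\norm{u'}^2$ gives
$\mathbb P(\norm{u'}^2\le1/2)\le2k/n$. When $\norm{u'}^2>1/2$, no output is
correct for both $u'$ and $-u'$. So the algorithm succeeds within cost $k$ with
probability at most $1/2+k/n$.

Averaging over the seed, an algorithm with success probability at least $2/3$
has $\mathbb P(\text{cost}>k)\ge1/6-k/n$. This is trivially true for $k\ge n$ as
well. Its cost cap is therefore at least $n/6$, and its expected cost on some
$f_u$ is at least $\sum_{k\ge0}(1/6-k/n)_+\ge n/72$. Since
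$n\ge\min\{d,ET\}/2$, both bounds follow.
\end{proof}

\end{document}
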